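\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title[The bang-bang principle for the LANS-$\alpha$ model]{A bang-bang principle for the three-dimensional Lagrangian averaged Navier-Stokes-$\alpha$ model with fully distributed control and final observation}
\author{Claude}
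\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the three-dimensional Lagrangian averaged Navier-Stokes-$\alpha$ model, with $\alpha>0$, in a smooth bounded domain. The control is a force on the whole domain whose three components lie between continuous, strictly separated bounds. We prove that every local minimizer of a $C^2$ cost of the final velocity takes its values at the vertices of this box almost everywhere, unless its final velocity is a critical point of the cost. No smallness, genericity or structural assumption on the adjoint state is needed. The statement becomes false if the nonlinear term is removed. The proof replaces unique continuation from measurable sets by second-order optimality conditions and a uniqueness theorem of Calder\'on type with sources on a set of positive measure.
\end{abstract}
\maketitle

\section{Introduction}
The Lagrangian averaged Navier-Stokes-$\alpha$ model (LANS-$\alpha$, or viscous Camassa-Holm system) was proposed in \cite{CFH} as a closure for turbulent flow. In a bounded domain $\Omega\subset\R^3$ with boundary $\Gamma$, and with $Q=\Omega\times(0,T)$, it reads
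\begin{equation}\label{lans}
\left\{
\begin{aligned}
&(I-\alpha\Delta)(u_t+\nu Au)+\curl(u-\alpha\Delta u)\times u+\nabla p=v\quad\text{in }Q,\\
&\dv u=0\ \text{ in }Q,\qquad u=Au=0\ \text{ on }\Gamma\times(0,T),\qquad u(0)=u_0 .
\end{aligned}\right.
\end{equation}
Here $A$ is the Stokes operator, $\alpha,\nu>0$, and $v$ is a body force. The system is globally well posed \cite{CPS,FHT,MS}.

Villamizar-Roa and Ortega-Torres \cite{VO} took $v$ as a control, subject to $v_{a,i}\le v_i\le v_{b,i}$ for $i=1,2,3$, and minimized
\begin{equation}\label{J}
\frac{\gamma_1}{2}\int_0^T\|u-u_d\|_{D(A)}^2\,dt+\frac{\gamma_2}{2}\|u(T)-u_T\|^2+\frac{\gamma_3}{2}\int_0^T\|v\|^2\,dt
\end{equation}
with positive weights. They obtained an optimal control and characterized it as the projection of $-\lambda/\gamma_3$ on the box, where $\lambda$ is the adjoint state. For later work on this model see \cite{MOV,Gi} and their references. The limit case $\gamma_1=\gamma_3=0$ asks how close to $u_T$ the available force can bring the fluid. The projection formula then reduces to a sign rule, which says nothing where a component of $\lambda$ vanishes. The basic question is whether optimal controls are nevertheless \emph{bang-bang}, that is, whether each component equals one of its bounds almost everywhere.

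For heat equations, bang-bang theorems are deduced from observability on measurable sets \cite{AEWZ,PWZ}. For fluids, the closest result is that of Chaves-Silva, Souza and Zhang \cite{CSZ} on the linear Stokes system. They show that time optimal controls lie almost everywhere on the boundary of the constraint set. For a box, this means that at least one component is saturated. Work on unregularized Navier-Stokes tracking problems starts from structural or growth hypotheses which imply the bang-bang property \cite{CC,DJNS}. There are two obstacles to proving it. The adjoint equation is nonlocal and has rough time-dependent coefficients. Moreover, one component of an adjoint state can vanish identically, already for the Stokes system \cite{LZ}.

In this paper we prove the bang-bang property for \eqref{lans} in every smooth bounded domain and for data of any size (Theorem \ref{main}). We assume that the bounds are continuous, that $v_{a,i}<v_{b,i}$ throughout $Q$, and that the cost is a $C^2$ function of $u(T)$ whose derivative at the optimal state is not zero. For the distance to a target, the last condition says that the target is missed. The conclusion is false for the linear system (Remark \ref{linear}), so it is an effect of the convective term. We do not treat $\alpha=0$ or controls confined to a subdomain, and we do not prove that the zero sets of the $\lambda_i$ are null.

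Suppose that one component of an optimal control lies strictly between its bounds on a set $E$ of positive measure. A condition of Legendre type forces $\lambda$ to agree on each time slice of $E$ with a rigid motion preserving $\Omega$. The second variation then degenerates, and its next term gives an identity for products of flows generated by sources in $E$. We solve this inverse problem and find that, at these times, the flow of $\lambda$ preserves the vorticity $\curl(u-\alpha\Delta u)$ in all of $\Omega$. On the other hand, we show that this flow crosses a switching surface transversally. The jump of the force across that surface is incompatible with such a symmetry.

Several ingredients have known origins. The two second-order conditions are analogues of the finite-dimensional conditions in \cite{KKM,Goh}. Mazari-Fouquer and Nadin \cite{MN} localized second-order conditions on measurable sets for scalar parabolic equations. Convection is known to compensate for missing control components in controllability from open sets \cite{CL,HLZZ}, and our symbol computation in Section \ref{s:rigid} is related to the wave construction in \cite{HLZZ}. The inverse problem is a variant of the linearized Calder\'on problem \cite{Cal}, which was solved for data on an open part of the boundary in \cite{DKSU}. We use the harmonic exponentials of \cite{Cal} and, as in \cite{DKSU}, a Kelvin transform. The new difficulty there is that the set of sources may have no interior.

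Section \ref{s:pre} fixes the notation, and Section \ref{s:main} states the theorem and its consequences. Section \ref{s:opt} derives the optimality conditions. Section \ref{s:rigid} determines the adjoint state on $E$, Section \ref{s:inv} solves the inverse problem, and Section \ref{s:end} completes the proof.

\section{Preliminaries}\label{s:pre}
Let $\Omega\subset\R^3$ be bounded and connected, with $C^\infty$ boundary and outer normal $\n$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $L^p(X)$ for $L^p(0,T;X)$. The spaces $H$ and $V$ are the closures of the solenoidal test fields in $L^2$ and $H^1$. Let $P$ be the Leray projector, $A=-P\Delta$ with $D(A)=H^2\cap V$, and
\[
K=(I+\alpha A)^{-1}P .
\]
Thus $\|z\|_{V'}\simeq\|Kz\|_V$ and $\|z\|_{D(A)'}\simeq\|Kz\|$. We denote by $B_\rho$ the ball of radius $\rho$ about the origin. Functions on a subset are extended by zero. We often use that the gradient of a Sobolev function vanishes almost everywhere on its zero set.

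We recall three classical facts.
\begin{lemma}\label{class}
\begin{enumerate}
\item[(i)] There is an absolute $C_0>1$ such that $\|p\|_{L^2(q)}\le C_0^n\|p\|_{L^2(Z\cap q)}$ whenever $q\subset\R^3$ is a cube, $|Z\cap q|\ge|q|/2$, $n\ge1$, and $p$ is a polynomial of degree at most $n$.
\item[(ii)] If a compactly supported distribution $D$ satisfies $|\langle D,e^{\xi\cdot x}\rangle|\le Ce^{\theta|\xi|}$ for all $\xi\in\R^3$, then $\supp D\subset\overline B_\theta$.
\item[(iii)] Distributional solutions of a homogeneous linear system with analytic coefficients and injective principal symbol are real analytic.
\end{enumerate}
\end{lemma}
Part (i) is the $L^2$ form of the Remez inequality \cite{BG}. In (ii), the Phragm\'en-Lindel\"of and Paley-Wiener theorems show that the Radon transform of $D$ vanishes on planes missing $\overline B_\theta$, and the support theorem \cite{Hel} applies. For (iii), compose with the formal adjoint and use \cite[Chapter 6]{Mor}.

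For solenoidal fields put
\[
[y,\varphi]=y\cdot\nabla\varphi-\varphi\cdot\nabla y=\curl(\varphi\times y).
\]
This bracket is bounded from $V\times D(A)$ to $H$, from $D(A)\times D(A)$ to $V$, and from $(V\cap H^3)^2$ to $D(A)$. With $m=(I+\alpha A)u$, system \eqref{lans} becomes
\begin{equation}\label{state}
m_t+\nu Am+P(\curl m\times u)=Pv,\qquad u=Km,
\end{equation}
where the nonlinear term is understood through the identity
\begin{equation}\label{ibp}
(\curl z\times y,\varphi)=(z,[\varphi,y]).
\end{equation}

\begin{lemma}\label{wp}
For $u_0\in V$ and $v\in L^2(Q)$ there is a unique solution with
\[
m\in\mathbb M:=L^2(H)\cap H^1(D(A)')\subset C([0,T];V').
\]
For each $t_*>0$ it belongs to $L^2(t_*,T;D(A))\cap H^1(t_*,T;H)$.
\end{lemma}
\begin{proof}
The first statement is the weak theory of \cite{CPS}, recalled in \cite{VO}. Regard \eqref{state} as a linear equation for $m$ with coefficient $u\in L^2(D(A))$. Testing with $Km$ gives uniqueness in $\mathbb M$. Starting from a time at which $m\in H$, the estimate obtained by testing with $m$ gives $m\in L^\infty(H)\cap L^2(V)$. Then $u$ is bounded and $\curl m\times u$ is square integrable, so maximal regularity for the Stokes operator applies.
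\end{proof}

The second variation will involve the symmetric form
\[
\ell_\lambda(z,z')=(z,[Kz',\lambda])+(z',[Kz,\lambda]),\qquad z,z'\in L^2(\Omega)^3,
\]
which depends only on $Pz$ and $Pz'$.

\begin{lemma}\label{form}
For $\lambda\in V$ with the indicated norms finite,
\begin{align}
|\ell_\lambda(z,z')|&\le C\|\lambda\|_V\|z\|\|z'\|,\label{l1}\\
|\ell_\lambda(z,z')|&\le C\|\lambda\|_{H^2}\big(\|z\|\|z'\|_{V'}+\|z\|_{V'}\|z'\|\big),\label{l2}\\
|\ell_\lambda(z,z')|&\le C\|\lambda\|_{H^3}\min\big\{\|z\|_{V'}\|z'\|_{V'},\ \|z\|\|z'\|_{D(A)'}\big\}.\label{l3}
\end{align}
If $r$ generates a group of rotations preserving $\Omega$, then $\ell_r=0$.
\end{lemma}
\begin{proof}
The first two bounds follow from those for the bracket. With $y=Kz$ we have $\frac12\ell_\lambda(z,z)=(y,[y,\lambda])+\alpha(\nabla y,\nabla[y,\lambda])$. The transport terms integrate to zero. Summing over repeated indices, we get
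\[
\tfrac12\ell_\lambda(z,z)=\int_\Omega y_iy_j\partial_j\lambda_i+\alpha\,\partial_ky_i\big(\partial_ky_j\,\partial_j\lambda_i+y_j\,\partial_{jk}\lambda_i-\partial_k\lambda_j\,\partial_jy_i\big).
\]
Polarization gives the first bound in \eqref{l3}, and moving the derivative off $Kz'$ gives the second. The formula also holds for $\lambda=r$, which is tangent to $\Gamma$. It then vanishes because $\nabla r$ is constant and antisymmetric.
\end{proof}

Finally, we describe the response of $K$ to a force in the vertical direction $e=e_3$. For scalar $h$ and $\psi$ set
\[
X_h=K(he),\qquad L=(1-\alpha\Delta)\Delta,\qquad W\psi=e\,\Delta\psi-\nabla\partial_3\psi .
\]
Since $W\psi$ is solenoidal,
\begin{equation}\label{local}
X_{L\psi}=W\psi\qquad\text{if }\psi\in C^\infty(\overline\Omega)\text{ and }W\psi=0\text{ on }\Gamma .
\end{equation}
Write $X_h(x)=\int G(x,y)h(y)\,dy$. As $K$ maps $L^2$ into $C(\overline\Omega)$, the norms $\|G(x,\cdot)\|$ are bounded. The corresponding kernel in $\R^3$ is $G^0(x-y)$, where
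\[
G^0(x)=\frac{\exp(-|x|/\sqrt\alpha)}{4\pi\alpha|x|}\,e+\nabla\partial_3\frac{1-\exp(-|x|/\sqrt\alpha)}{4\pi|x|}.
\]
We call a kernel on $\Omega\times\Omega$ \emph{regular} if $L$ annihilates it in each variable. Regular kernels are analytic, because $L_x+L_y$ is elliptic. The kernel $R(x,y)=G(x,y)-G^0(x-y)$ is regular. In $y$ this follows from \eqref{local}. In $x$ it holds because $R$ is solenoidal and $(1-\alpha\Delta)R$ is a gradient. Expanding $G^0$, we obtain
\begin{equation}\label{sing}
G(x,y)=\frac1{8\pi\alpha}\Big(\frac{e}{|x-y|}+\frac{(x_3-y_3)(x-y)}{|x-y|^3}\Big)+\text{a locally Lipschitz kernel}.
\end{equation}
Each component of the first term is nonzero and tends to zero at infinity. Hence none of its derivatives in a fixed direction of $x$, or of $y$, vanishes identically.

\section{The control problem: the bang-bang principle}\label{s:main}
We make the following hypotheses.
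\begin{itemize}
\item[(H1)] The domain is as in Section \ref{s:pre}, $\alpha,\nu,T>0$, and $u_0\in V$.
\item[(H2)] The cost $\Phi:V\to\R$ is of class $C^2$.
\item[(H3)] The bounds $v_a,v_b\in L^2(Q)^3$ are continuous in $Q$, and $v_{a,i}<v_{b,i}$ everywhere in $Q$ for $i=1,2,3$.
\end{itemize}
Let $\Uad=\{v\in L^2(Q)^3: v_{a,i}\le v_i\le v_{b,i}\text{ a.e.},\ i=1,2,3\}$, let $u_v$ solve \eqref{lans}, and put $j(v)=\Phi(u_v(T))$. We call $v\in\Uad$ a \emph{local minimizer} if $j(v)\le j(v')$ for all $v'\in\Uad$ with $\|v'-v\|_{L^\infty}$ small enough. This includes global minimizers and local minimizers in $L^2$.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. If $v$ is a local minimizer of $j$ and $\Phi'(u_v(T))\ne0$, then
\[
v_i(x,t)\in\{v_{a,i}(x,t),\,v_{b,i}(x,t)\}\quad\text{for a.e. }(x,t)\in Q,\qquad i=1,2,3 .
\]
\end{theorem}

\begin{corollary}
Assume {\rm(H1)} and {\rm(H3)}. Let $\Phi(u)=\frac12\|u-u_T\|^2$, where $u_T\in H$ cannot be reached at time $T$ by a control in $\Uad$. Then every minimizing sequence has a subsequence converging strongly in $L^2(Q)$ to a bang-bang optimal control. This applies to the minimizers of \eqref{J} as $\gamma_1,\gamma_3\to0$, with $\gamma_2>0$ and $u_d\in L^2(D(A))$ fixed.
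\end{corollary}
\begin{proof}
A subsequence $v^k$ converges weakly to some $v\in\Uad$. The compactness argument of \cite[Section 3]{VO} shows that $v$ is optimal, so it is bang-bang. The sign of $v^k_i-v_i$ is therefore independent of $k$, and weak convergence gives convergence in $L^1$. Domination by $|v_b-v_a|$ gives convergence in $L^2$. Finally, the two time integrals in \eqref{J} are bounded on $\Uad$, so the minimizers of \eqref{J} form a minimizing sequence for $j$.
\end{proof}

\begin{corollary}
Let $u_T\in H$ and $\varrho>0$. Suppose that $T>0$ is the least time at which a control within the bounds can bring $u$ into the ball $\|u-u_T\|\le\varrho$, and that {\rm(H1)} and {\rm(H3)} hold. Then every control which does so at time $T$ is bang-bang.
\end{corollary}
\begin{proof}
If an admissible state were inside the open ball at time $T$, it would have entered earlier. Thus the control minimizes $\|u(T)-u_T\|^2$, and the minimum is $\varrho^2>0$.
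\end{proof}

\begin{remark}\label{linear}
Theorem \ref{main} fails for the linear system $m_t+\nu Am=Pv$. Let $\Omega=B_1$, let the box be $[-1,1]^3$, and take a Stokes eigenfunction of the form $\phi=g(|x|)\,e\times x$. Let $u$ be the state of $v=(-\operatorname{sign}\phi_1,-\operatorname{sign}\phi_2,0)$, and put $u_T=u(T)-\phi$. For the cost $\frac12\|u(T)-u_T\|^2$, the adjoint state is at each time a positive multiple of $\phi$. By convexity $v$ is optimal. It misses the target, and $v_3=0$ everywhere.
\end{remark}

\section{First and second order optimality conditions}\label{s:opt}
From now on $v$ is as in Theorem \ref{main}, with state $u$, momentum $m$ and vorticity $\omega=\curl m$. We suppose that the conclusion fails. After a cyclic permutation of the coordinates, there is a compact set $E\subset Q$ of positive measure on which $v_3$ stays at a fixed positive distance from both bounds. Put
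\[
E_t=\{x:(x,t)\in E\},\qquad \cT=\{t:|E_t|>0\}.
\]
Then $|\cT|>0$. We restart the problem at a small positive time which precedes $E$. By Lemma \ref{wp} we may thus assume that $m\in L^2(D(A))\cap H^1(H)\subset C([0,T];V)$.

The linearized state associated with a force $w$ solves
\begin{equation}\label{lin}
z_t+\cA(t)z=Pw,\qquad z(0)=0,
\end{equation}
where
\[
\langle\cA(t)z,\varphi\rangle=\nu(z,A\varphi)+(z,[\varphi,u])+(m,[\varphi,Kz]).
\]
The operator $\cA(t)$ is bounded from $H$ to $D(A)'$ and from $V$ to $V'$, continuously in $t$. If $z_t+\cA z=f_1+f_2$, testing with $Kz$ gives
\begin{equation}\label{energy}
\|z\|_{L^\infty(V')}+\|z\|_{L^2(H)}\le C\big(\|z(0)\|_{V'}+\|f_1\|_{L^2(D(A)')}+\|f_2\|_{L^1(V')}\big),
\end{equation}
and likewise on subintervals. The adjoint state is defined by
\begin{equation}\label{adj}
\lambda_t=\nu A\lambda+[\lambda,u]+K(\lambda\times\omega),\qquad\lambda(T)=K\Phi'(u(T))\in V .
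\end{equation}

\begin{lemma}\label{der}
We have $\lambda\in L^2(D(A))\cap C([0,T);H^3)\cap C^1([0,T);V)$, and $\lambda(t)\neq0$ for every $t$. The functional $j$ is $C^2$ near $v$ with respect to forces in $L^2(V')$, and
\begin{equation}\label{second}
j'w=\int_0^T(\lambda,w)\,dt,\qquad
j''[w,w']=\Phi''[Kz(T),Kz'(T)]+\int_0^T\ell_{\lambda(t)}(z,z')\,dt ,
\end{equation}
where the derivatives are taken at $v$ and $z,z'$ are the linearized states of $w,w'$. Moreover,
\begin{equation}\label{bound}
|j''[w,w]|\le C\|w\|_{L^1(V')}^2 .
\end{equation}
If $w$ and $w'$ vanish after time $t_1$, then, locally uniformly in $t_1\in(0,T)$,
\begin{equation}\label{tail}
\Big|j''[w,w']-\int_0^{t_1}\ell_{\lambda(t)}(z,z')\,dt\Big|\le C\|z(t_1)\|_{D(A)'}\|z'(t_1)\|_{D(A)'} .
\end{equation}
\end{lemma}
\begin{proof}
The last two terms of the equation in \eqref{adj} are bounded in $H$ by $C\|\lambda\|_V$. Hence $\lambda\in L^2(D(A))\cap H^1(H)$. For functions in this class with $\|\lambda_t-\nu A\lambda\|\le C\|\lambda\|_V$, backward uniqueness \cite{Gh} says that $\lambda(t)=0$ implies $\lambda(T)=0$. This is excluded by hypothesis.

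The same two terms now lie in $L^2(V)$, so parabolic smoothing gives $\lambda\in L^2_{loc}([0,T);D(A^{3/2}))$. They then lie in $L^2_{loc}([0,T);D(A))$, which gives $\lambda\in C([0,T);D(A^{3/2}))$. Since $D(A^{3/2})\subset H^3$, the equation yields the stated regularity.

The left side of \eqref{state} is a continuous quadratic map from $\mathbb M$ to $L^2(D(A)')$. Together with the initial value, its derivative is invertible, by \eqref{energy} and Galerkin approximation. The implicit function theorem shows that $j$ is $C^2$. The second derivative of the state in the direction $w$ solves \eqref{lin} with force $-2\curl z\times Kz$. Pairing with $\lambda$ gives \eqref{second}. Then \eqref{bound} follows from \eqref{l2} and \eqref{energy}.

For $t>t_1$, testing \eqref{lin} with $K^2z$ gives
\[
\tfrac12\tfrac{d}{dt}\|Kz\|^2+\nu\|\nabla Kz\|^2\le C\|\nabla Kz\|\|Kz\| .
\]
So $\|z\|_{L^2(t_1,T;V')}\le C\|z(t_1)\|_{D(A)'}$. Let $t_2=(t_1+T)/2$. Applying \eqref{energy} from a suitable time in $(t_1,t_2)$ gives the same bound in $L^\infty(t_2,T;V')\cap L^2(t_2,T;H)$. To obtain \eqref{tail}, use \eqref{l3} before $t_2$ and \eqref{l2} after it.
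\end{proof}

The first-order condition is the sign rule
\begin{equation}\label{sign}
v_i=v_{a,i}\ \text{ a.e. on }\{\lambda_i>0\},\qquad v_i=v_{b,i}\ \text{ a.e. on }\{\lambda_i<0\}.
\end{equation}
Replacing $E$ by $E\cap\{\lambda_3=0\}$, we may assume that $\lambda_3=0$ on $E$. If $w$ is bounded, vertical and supported in $E$, then $v\pm\varepsilon w\in\Uad$ for small $\varepsilon$. Hence $j'w=0$ and $j''[w,w]\ge0$. We apply this to variations concentrated near one time.

\begin{lemma}\label{needle}
Let $t_0\in\cT$ be a Lebesgue point of $t\mapsto1_{E_t}\in L^1(\Omega)$. Let
\[
g(x,s)=\psi_1(s)h_1(x)+\psi_2(s)h_2(x),\qquad\psi_k\in C_c^\infty(-1,1),\quad h_k\in L^\infty(E_{t_0}).
\]
There are bounded vertical forces $w_\delta$, supported in $E\cap(E_{t_0}\times[t_0-\delta,t_0+\delta])$, whose linearized states have the form
\[
z_\delta(t_0+\delta s)=P(\zeta_\delta(s)e)+\tilde z_\delta(s),\qquad\zeta_\delta(s)\in L^\infty(E_{t_0}),\quad|s|\le1 .
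\]
As $\delta\to0$, uniformly in $s$,
\begin{equation}\label{exp}
\begin{gathered}
\zeta_\delta=\partial_sg+o(1)\ \text{ in }L^2,\qquad\tilde z_\delta=o(\delta^{1/2})\ \text{ in }V',\\
\tilde z_\delta=-\delta\,\cA(t_0)P(ge)+o(\delta)\ \text{ in }D(A)' .
\end{gathered}
\end{equation}
Moreover, $z_\delta(t_0+\delta)=o(\delta)$ in $D(A)'$.
\end{lemma}
\begin{proof}
For $x\in E_{t_0}$ let $I_x=\{s\in(-1,1):(x,t_0+\delta s)\in E\}$. If $|I_x|\ge1$, put
\[
f_\delta(x,s)=1_{I_x}(s)\big(\partial_s^2g(x,s)-c_\delta(x)\big),
\]
with $c_\delta(x)$ chosen so that $\int f_\delta\,ds=0$. For all other $x$ put $f_\delta=0$. By the choice of $t_0$, $|I_x|\to2$ in $L^1(E_{t_0})$. Since $\int\partial_s^2g\,ds=0$, the functions $f_\delta$ are bounded and converge to $\partial_s^2g$ in $L^2$. Define
\[
w_\delta(x,t_0+\delta s)=\delta^{-1}f_\delta(x,s)e,\qquad\zeta_\delta(s)=\int_{-1}^sf_\delta .
\]
Then the first estimate holds, and $\zeta_\delta(1)=0$.

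As a function of $t$, the remainder solves $\tilde z_t+\cA\tilde z=-\cA P(\zeta_\delta e)$ from zero. Approximate $P(h_ke)$ in $H$ within $\varepsilon$ by elements of $V$. The right side then splits into a term $O_\varepsilon(\delta)$ in $L^1(V')$ and a term of norm at most $C(\varepsilon+o(1))\delta^{1/2}$ in $L^2(D(A)')$. By \eqref{energy}, $\tilde z=o(\delta^{1/2})$ in $L^\infty(V')\cap L^2(H)$ on the window $|t-t_0|\le\delta$. Hence the time integral of $\cA\tilde z$ over any part of the window is $o(\delta)$ in $D(A)'$. Integrating the equation gives the remaining claims.
\end{proof}

By \eqref{l3}, \eqref{tail} and \eqref{exp},
\[
0\le j''[w_\delta,w_\delta]=\delta\int_{-1}^1\ell_{\lambda(t_0)}(e\,\partial_sg,e\,\partial_sg)\,ds+o(\delta).
\]
We obtain a condition of Legendre type: for almost every $t$,
\begin{equation}\label{leg}
\ell_{\lambda(t)}(he,he)\ge0\qquad\text{for all }h\in L^\infty(E_t).
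\end{equation}

\section{The adjoint state on the singular set}\label{s:rigid}
\begin{proposition}\label{rigid}
Let $Z\subset\Omega$ be compact with $|Z|>0$. Let $\lambda\in V\cap H^3$ satisfy $\lambda_3=0$ on $Z$ and $\ell_\lambda(he,he)\ge0$ for all $h\in L^\infty(Z)$. Then $\lambda=r$ a.e. on $Z$, where either $r=0$, or $r$ generates rotations about a vertical axis which preserve $\Omega$.

Consequently, for $h\in L^\infty(Z)$, the field $Y_h=[X_h,\lambda-r]$ belongs to $D(A)$, vanishes a.e. on $Z$, and satisfies
\begin{equation}\label{Y}
\ell_\lambda(he,z)=(z,Y_h)\qquad\text{for all }z\in L^2(\Omega)^3 .
\end{equation}
\end{proposition}
\begin{proof}
Put $Sh=e\cdot X_h$ and, for a vector field $\mu$,
\[
q_\mu(h,h')=-\int\big(h\,\mu\cdot\nabla Sh'+h'\mu\cdot\nabla Sh\big).
\]
Since $\nabla\lambda_3=0$ a.e. on $Z$, we have $\ell_\lambda(he,h'e)=q_\lambda(h,h')$ on $L^\infty(Z)$. Let $\mathfrak r$ be the span of $e_1$, $e_2$ and $e\times x$. The flows of these fields preserve $G^0_3(y-y')$. Thus, for $r\in\mathfrak r$, the form $q_r$ has the analytic kernel
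\[
k_r(y,y')=-\big(r(y)\cdot\nabla_y+r(y')\cdot\nabla_{y'}\big)R_3(y,y').
\]
We take an arbitrary density point of $Z$ as the origin.

\emph{Step one. Blow-up limits.} Let $r\in\mathfrak r$, $\rho_k\to0$, $Z_k=B_2\cap\rho_k^{-1}Z$, and $a_k\ge\rho_k^n$ for some integer $n$. Suppose that
\[
\mu_k=a_k^{-1}1_{Z_k}(\lambda-r)(\rho_k\,\cdot)
\]
is bounded in $L^1(B_2)$ and converges weakly to a measure $\mu$ in $B_2$. We claim that $\mu$ is smooth, and that $\mu\in\mathfrak r$ if $\dv\mu(0)=0$.

Let $S^0$ be the Fourier multiplier $\sigma(\xi)=(\xi_1^2+\xi_2^2)/|\xi|^4$. Its kernel is $\alpha$ times the third component of the first term in \eqref{sing}. The operator $\nabla S^0$ is compact from $L^4(B_2)$ to $C(\overline B_2)$. Consider those $h,h'\in L^\infty(Z_k)$ whose moments of order at most $n$ vanish. Evaluate $q_\lambda$ on $h(\cdot/\rho_k)$ and $h'(\cdot/\rho_k)$, and divide by $a_k\rho_k^4/\alpha$. This defines a nonnegative form $q_k$, and
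\begin{equation}\label{qk}
q_k(h,h')=-\int\big(h\,\mu_k\cdot\nabla S^0h'+h'\mu_k\cdot\nabla S^0h\big)+o(1)\|h\|_\infty\|h'\|_\infty .
\end{equation}
Indeed, \eqref{sing} handles $q_{\lambda-r}$, while $q_r$ contributes $O(\rho_k^{2n+8})$ before the division.

Fix a nonzero $\chi\in C_c^\infty(B_2)$ with $\chi\ge0$. For $h\in L^\infty(B_2)$ let $\Pi_kh=1_{Z_k}(h-\chi p_k)$, where the polynomial $p_k$ of degree at most $n$ makes the moments vanish. Since $|B_2\setminus Z_k|\to0$, this polynomial exists for large $k$ and is bounded by $C\|h\|_\infty$. If $h\in C_c^\infty(B_2)$ already has vanishing moments, then $p_k\to0$, and
\begin{equation}\label{limit}
0\le\lim q_k(\Pi_kh,\Pi_kh)=-2\int h\,\nabla S^0h\cdot d\mu .
\end{equation}
By translating $h$, we see that mollifications of $\mu$ satisfy the same inequality on smaller balls. For smooth $\mu$, the right side is the quadratic form of a pseudodifferential operator with principal symbol
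\[
\sigma_\mu(x,\xi)=\sum_{i,l}\partial_l\mu_i(x)\,\partial_{\xi_l}(\xi_i\sigma(\xi)).
\]
Taking $h=\Delta^{n+1}(\chi_1\cos(\tau\xi\cdot x))$ with an arbitrary cutoff $\chi_1$, and letting $\tau\to\infty$, we get $\sigma_\mu\ge0$.

Now $\mu_3=0$. For a horizontal unit vector $\eta$,
\[
\sigma_\mu(x,\eta+\varepsilon e)=\dv\mu-2\eta\cdot(\eta\cdot\nabla\mu)-4\varepsilon\,\eta\cdot\partial_3\mu+O(\varepsilon^2).
\]
The term of order zero has mean zero in $\eta$, so it vanishes. The term of order one must then vanish too. Hence $\partial_3\mu=0$ and $\mu_1+i\mu_2$ is holomorphic in $x_1+ix_2$. The symbol reduces to $2(\dv\mu)(\xi_1^2+\xi_2^2)\xi_3^2/|\xi|^6$, so $\dv\mu\ge0$. These conclusions survive the removal of the mollifier. A nonnegative harmonic function which vanishes at a point is zero, and the claim follows.

\emph{Step two. Contact of infinite order.} Apply Step one with the constant field $r=\lambda(0)$ and $a_k=\rho_k$. The limit is the linear part of $\lambda$ at $0$. It is solenoidal, so it lies in $\mathfrak r$. From now on $r\in\mathfrak r$ denotes the first-order Taylor polynomial of $\lambda$ at $0$. Since $H^3\subset C^{1,1/2}$,
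\[
a(\rho):=\rho^{-3}\int_{Z\cap B_\rho}|\lambda-r|=O(\rho^{3/2}).
\]
We claim that $a(\rho)=O(\rho^n)$ for every $n$.

Otherwise, put $a^*(\rho)=\max_{s\le\rho}s^{-5/4}a(s)$. For some $n_0$, the quantity $\rho^{-n_0}a^*(\rho)$ is unbounded along dyadic $\rho\to0$. At its successive record values we have $a^*(2\rho)\le2^{n_0}a^*(\rho)$ and, eventually, $a^*(\rho)\ge\rho^{n_0}$. Let $\rho_k\le\rho$ attain the maximum defining $a^*(\rho)$, and let $a_k=a(\rho_k)$. Then $a_k\ge\rho_k^{n_0+2}$, and
\[
\int_{B_1}|\mu_k|=1,\qquad\int_{B_s}|\mu_k|\le2^{n_0}s^{3+5/4}\quad(0<s\le2).
\]
Pass to a weakly convergent subsequence. By Step one, with $n=n_0+2$, the limit $\mu$ is smooth. The last bound gives $\mu(0)=0$ and $\nabla\mu(0)=0$. So $\mu\in\mathfrak r$, and therefore $\mu=0$.

Positivity now upgrades the convergence. Let $h$ be as in \eqref{limit}, and put $g_k=1_{B_1}\operatorname{sign}(\mu_k\cdot\nabla S^0h)$. Then $q_k(\Pi_kh,\Pi_kh)\to0$, while $q_k(\Pi_kg_k,\Pi_kg_k)$ is bounded. By the Cauchy-Schwarz inequality, $q_k(\Pi_kh,\Pi_kg_k)\to0$. In \eqref{qk}, the term containing $\nabla S^0\Pi_kg_k$ tends to zero, by compactness and weak convergence. So does the term containing the polynomial correction of $g_k$. What remains is
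\[
\int_{B_1}|\mu_k\cdot\nabla S^0h|\to0 .
\]
For $h=\Delta^{n+2}\psi$ with $\psi\in C_c^\infty(B_2)$, we have $S^0h=-(\partial_1^2+\partial_2^2)\Delta^n\psi$. This can be made equal to $x_1$, or to $x_2$, on $B_1$. Hence $\int_{B_1}|\mu_k|\to0$, a contradiction.

\emph{Step three. The effect of the boundary.} Let $D$ be a real distribution of order $n$ supported at $0$. There is a polynomial $p_\rho$ of degree at most $n$ such that $h_\rho=1_{Z\cap B_\rho}p_\rho$ has the same moments as $D$ up to order $n$. It satisfies $\|h_\rho\|_\infty=O(\rho^{-n-3})$, and $h_\rho\to D$. By Step two, $q_{\lambda-r}(h_\rho,h_\rho)\to0$. Thus
\begin{equation}\label{jets}
0\le\lim_{\rho\to0}q_\lambda(h_\rho,h_\rho)=\langle D\otimes D,k_r\rangle .
\end{equation}
Consider the points $y\in\Omega$ such that $\langle D\otimes D,k_r\rangle\ge0$ for every real $D$ supported at $y$. They form a closed set. This set is also open, because the Taylor series of $k_r$ at $(y,y)$ converges with all its derivatives near that point. It is therefore $\Omega$. In particular $k_r(y,y)\ge0$, which says that $-R_3(y,y)$ is nondecreasing along the flow of $r$.

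The field $X_h$, extended by zero, is the orthogonal projection of $G^0*h$ on $V$ for the norm $\big(\int_{\R^3}|X|^2+\alpha|\nabla X|^2\big)^{1/2}$. Hence $-\iint R_3\,h\otimes h$ is the squared norm of $G^0*h-X_h$. Letting $h$ concentrate at $y$ gives
\[
-R_3(y,y)\ge\alpha\int_{\R^3\setminus\Omega}|\nabla G^0(x-y)|^2\,dx .
\]
The right side tends to infinity as $y\to\Gamma$. So no backward orbit of $r$ leaves $\Omega$. Since $\Omega$ is bounded, either $r=0$ or $r$ is a rotation preserving $\Omega$.

If $\Omega$ has no vertical axis of revolution, we conclude that $\lambda=0$ a.e. on $Z$. Otherwise it has exactly one, with generator $r_*$, and $\lambda(y)=c(y)r_*(y)$ at every density point. In this case $k_{r_*}=0$. Apply \eqref{jets} to Dirac masses at two density points $y\neq y'$. The Cauchy-Schwarz inequality and the rotation invariance of $G_3$ give
\[
0=\big(\lambda(y)\cdot\nabla_y+\lambda(y')\cdot\nabla_{y'}\big)G_3(y,y')=\big(c(y)-c(y')\big)\,r_*(y)\cdot\nabla_yG_3(y,y').
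\]
The function $r_*\cdot\nabla_yG_3$ is analytic off the diagonal, and it is not identically zero by \eqref{sing}. Hence $c$ is constant a.e.

Finally, $\ell_\lambda=\ell_{\lambda-r}$ by Lemma \ref{form}, and $\lambda-r$ vanishes with its gradient a.e. on $Z$. This gives \eqref{Y} and the vanishing of $Y_h$ on $Z$. Since $Y_h\in H$, estimate \eqref{l3} gives $Y_h\in D(A)$.
\end{proof}

\section{An inverse problem with sources on a measurable set}\label{s:inv}
\begin{proposition}\label{inverse}
Let $Z\subset\Omega$ be compact with $|Z|>0$. Let $b\in L^2(\Omega)^3$ be solenoidal and vanish a.e. on $Z$, and let $N$ be a regular kernel. Suppose that
\[
\cG(h,h'):=\int_\Omega b\cdot(X_h\times X_{h'})\,dx+\iint N(y,y')h(y)h'(y')\,dy\,dy'=0
\]
for all $h,h'\in L^\infty(Z)$. Then $b=0$ and $N=0$.
\end{proposition}
\begin{proof}
The form $\cG$ has a kernel in $L^2_{loc}(\Omega\times\Omega)$, which vanishes a.e. on $Z\times Z$. We write $\cG(F)$ for its pairing with a function $F(y,y')$.

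\emph{Step one. Separately harmonic kernels.} For $\xi\in\R^3$, let $\langle\cdot\rangle$ denote the mean over the circle $\{\eta\perp\xi,\ |\eta|=|\xi|\}$, and put $\zeta=(\xi+i\eta)/2$. Then $\zeta\cdot\zeta=0$. The mean of a polynomial in $(\xi,\eta)$ is a polynomial in $\xi$, because $\langle(a\cdot\eta)^{2k}\rangle=c_k|a\times\xi|^{2k}$ and odd moments vanish. In particular,
\[
M(\xi)=\big\langle|\zeta_3|^2\,(\xi\times\eta)\otimes(\xi\times\eta)\big\rangle
\]
is a homogeneous matrix polynomial of degree six. For $\xi\ne0$ it is positive definite on $\xi^\perp$, since $\zeta_3$ vanishes for at most two values of $\eta$.

For an entire function $f$ on $\mathbb C^3$, let $\Theta_f(y,y')$ be the mean of $f\big((y+y'+i\theta)/2\big)$ over the circle $\{\theta\perp y-y',\ |\theta|=|y-y'|\}$. If $f(z)=e^{\xi\cdot z}$ with real $\xi$, then
\[
\Theta_f(y,y')=e^{\xi\cdot(y+y')/2}J_0\big(|\xi\times(y-y')|/2\big)=\big\langle e^{\zeta\cdot y+\bar\zeta\cdot y'}\big\rangle ,
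\]
where $J_0$ is the Bessel function. These exponentials span a dense subspace of the entire functions. Hence every $\Theta_f$ is harmonic in each variable. For $a\in\R^3$ put $\Psi=a\cdot(\nabla_y\times\nabla_{y'})\Theta_f$. Since $\zeta\times\bar\zeta=-\frac i2\xi\times\eta$, the same density argument gives
\begin{equation}\label{diag}
\big((W_y\times W_{y'})\Psi\big)(x,x)=-\tfrac14M(\partial)(fa)(x).
\end{equation}

Take a density point of $Z$ as the origin. Let $\rho$ be small, $|x_0|<\rho/4$, and
\[
f(z)=\tau^{3/2}\exp\big(-\tau(z-x_0)\cdot(z-x_0)\big).
\]
Then $|\Theta_f(y,y')|\le\tau^{3/2}\exp(-\tau(y-x_0)\cdot(y'-x_0))$. Let $U=\{\rho\le|y|\le2\rho\}$. Interior estimates for harmonic functions give, for each derivative and all $\tau\ge1$,
\begin{equation}\label{gauss}
\begin{aligned}
|\partial^\beta\Psi|&\le Ce^{6\tau\rho^2}&&\text{on }B_{2\rho}\times B_{2\rho},\\
|\partial^\beta\Psi|&\le Ce^{-\tau\rho^2/4}&&\text{if }|y-y'|\le\rho/5\text{ and }y\text{ or }y'\text{ is in }U.
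\end{aligned}
\end{equation}
Here and in Step two, $C$ may depend on $\rho$ and $\varepsilon$, but not on $\tau$, $n$ or $x_0$.

Choose $\chi\in C_c^\infty(B_{2\rho})$ equal to one on $B_\rho$, and put
\[
F=L_yL_{y'}\big(\chi(y)\chi(y')\Psi\big).
\]
This function is supported in $U\times U$. The kernel $N$ annihilates it, so \eqref{local}, \eqref{diag} and \eqref{gauss} yield
\begin{equation}\label{GF}
\cG(F)=-\tfrac14\int_{B_\rho}b\cdot M(\partial)(fa)\,dx+O(e^{-\tau\rho^2/4}).
\end{equation}

\emph{Step two. Moving the sources onto $Z$.} Cover $U$ by cubes $q$ from a grid of side $\varepsilon\rho$. The small absolute constant $\varepsilon$ is chosen below. We then take $\rho$ so small that $B_{4\rho}\Subset\Omega$ and $|Z\cap q|\ge|q|/2$ for all these cubes.

For $h$ supported in their union, define $\cB h$ on each $q$ as $1_Zp$. Here $p$ is the polynomial of degree at most $n$ for which $\cB h$ and $h$ have the same moments on $q$ up to order $n$. The transpose of $\cB$ on $q$ is the orthogonal projection of $L^2(Z\cap q)$ on these polynomials, followed by extension to $q$. It fixes them, and its norm is at most $C_0^n$ by Lemma \ref{class}(i). Put $\cD=I-\cB$. Then
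\[
X_{\cD h}(x)=\int\kappa(x,y)h(y)\,dy,\qquad\kappa(x,\cdot)=\cD^{\,t}G(x,\cdot),
\]
and
\begin{equation}\label{kappa}
\|\kappa(x,\cdot)\|_{L^2(q)}\le
\begin{cases}CC_0^n&\text{always},\\ CC_0^n(C_1\varepsilon)^n&\text{if }\operatorname{dist}(x,q)\ge\rho/20,\end{cases}
\end{equation}
with an absolute constant $C_1$.

To see the second bound, note that $g=G(x,\cdot)$ solves $Lg=0$ in the ball of radius $\rho/20$ about the centre of $q$. Write $g=(1-\alpha\Delta)g+\alpha\Delta g$. The first term is harmonic. The second, multiplied by $\cos(s/\sqrt\alpha)$, is harmonic in $(y,s)\in\R^4$. By the Cauchy estimates, the Taylor polynomial of degree $n$ approximates $g$ on $q$ within $C(C_1\varepsilon)^n$. The same argument applies to $N$ in each variable.

Since $\cG((\cB\otimes\cB)F)=0$, we have
\[
\cG(F)=\cG\big((\cD\otimes I+I\otimes\cD-\cD\otimes\cD)F\big).
\]
Consider first the parts containing $b$. In the first term, $b(x)$ is paired, by \eqref{local}, with
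\[
\int_U\kappa(x,y)\times\big(L_yW_{y'}(\chi(y)\chi(y')\Psi)\big)(y,x)\,dy .
\]
The second term is analogous. In the third, $b(x)$ is paired with $\iint\kappa(x,y)\times\kappa(x,y')F(y,y')\,dy\,dy'$. Split these integrals into cubes. If all cubes involved are at distance less than $\rho/20$ from $x$, then the two arguments of $\Psi$ are within $\rho/5$ of each other, provided $\varepsilon\le1/40$. We then use the second line of \eqref{gauss}. Otherwise we use the first line of \eqref{gauss} and the second line of \eqref{kappa}. The kernel $N$ annihilates the first two terms, and its third term is estimated like that of a distant cube. Altogether,
\[
|\cG(F)|\le CC_0^{2n}\big(e^{-\tau\rho^2/4}+(C_1\varepsilon)^ne^{6\tau\rho^2}\big).
\]
Fix $\Lambda$ with $e^{\Lambda/4}>C_0^2$, and then $\varepsilon$ with $C_0^2C_1\varepsilon e^{6\Lambda}<1$. Set $\tau=\Lambda n/\rho^2$ and let $n\to\infty$. Then $\cG(F)\to0$, uniformly in $x_0$.

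Since the Gaussians form a multiple of an approximate identity, \eqref{GF} gives $M(\partial)b=0$ in $B_{\rho/4}$. Together with the fifth derivatives of $\dv b=0$, this is a system with injective principal symbol. So $b$ is analytic in $B_{\rho/4}$. It vanishes on a subset of positive measure, hence on the whole ball.

\emph{Step three. Propagation.} Let $O$ be the component of $\Omega\setminus\supp b$ containing this ball. By \eqref{local}, $L$ annihilates the kernel of $\cG$ in each variable on $O\times O$. The kernel is therefore analytic there, and so it vanishes on $O\times O$.

Suppose that $O\ne\Omega$. Take as a new origin a point of $O$ close to a point of $\Omega\cap\partial O$, so that $d=\operatorname{dist}(0,\supp b)$ satisfies $B_{20d}\Subset\Omega$. The function
\[
\psi_\zeta(x)=|x|^{-1}\exp(\zeta\cdot x^*),\qquad x^*=d\,x/|x|^2,
\]
is harmonic for $x\ne0$. Choose a cutoff $\chi$ supported in $\{d/4<|x|<20d\}$ and equal to one on $\{d/2\le|x|\le10d\}$. Write $L(\chi\psi_\zeta)=h_\zeta+h'_\zeta$, with $h_\zeta$ supported in $B_d\subset O$ and $h'_\zeta$ supported outside $B_{10d}$.

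In the next estimates we omit polynomial factors in $|\xi|$. We have $h'_\zeta=O(e^{|\xi|/20})$. By \eqref{local}, on $\Omega\setminus B_d$,
\[
X_{h_\zeta}=-\nabla\partial_3\psi_\zeta+O(e^{|\xi|/20}),\qquad\nabla\partial_3\psi_\zeta=O(e^{|\xi|/2}).
\]
In the term containing $N$, we may replace $h_\zeta$ by $-h'_\zeta$. Thus $\cG(h_\zeta,h_{\bar\zeta})=0$ gives
\begin{equation}\label{kelvin}
\Big|\Big\langle(\xi\times\eta)\int_\Omega b\cdot\big(\nabla\partial_3\psi_\zeta\times\nabla\partial_3\psi_{\bar\zeta}\big)\,dx\Big\rangle\Big|\le Ce^{3|\xi|/4}.
\end{equation}
After taking the mean, the integrand is $e^{\xi\cdot x^*}$ times a matrix polynomial of degree six in $\xi$ applied to $b$. Its coefficients are analytic for $x\ne0$. In the variable $x^*$, the expression in \eqref{kelvin} is therefore the Laplace transform of a compactly supported distribution $\mathcal Pb$, where $\mathcal P$ is a differential operator of order six with analytic coefficients.

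The differential of $x\mapsto x^*$ is a multiple of the reflection $I_x=I-2x\otimes x/|x|^2$. Up to a nonvanishing scalar factor, the principal symbol of $\mathcal P$ is
\[
\big\langle|(I_x\zeta)_3|^2(\xi\times\eta)\otimes(\xi\times\eta)\big\rangle I_x ,
\]
and its kernel is $\mathbb C\,I_x\xi$. The symbol of the divergence is proportional to $b\mapsto I_x\xi\cdot b$. So the two symbols are jointly injective. By Lemma \ref{class}(ii), $\mathcal Pb=0$ for $|x^*|>3/4$. Hence $b$ is analytic in $0<|x|<4d/3$. It vanishes for $|x|<d$, so it vanishes in $B_{4d/3}$. This contradicts the definition of $d$.

Thus $O=\Omega$ and $b=0$. The kernel of $\cG$ is then $N$, so $N=0$.
\end{proof}

\section{Proof of the bang-bang principle}\label{s:end}
\subsection{A condition of Goh type}
By \eqref{leg} and Proposition \ref{rigid}, for almost every $t$ the form $\ell_{\lambda(t)}$ vanishes on pairs of bounded vertical sources in $E_t$. Fix such a time $t_0\in\cT$ which is a Lebesgue point as in Lemma \ref{needle} and has $m(t_0)\in D(A)$. Let $r$ and $Y_h$ be given by Proposition \ref{rigid} at time $t_0$.

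For $h,h'\in L^\infty(E_{t_0})$ and almost every $t$,
\[
\ell_{\lambda(t)-\lambda(t_0)}(1_{E_t}he,1_{E_t}h'e)=0 .
\]
Divide by $t-t_0$, and let $t\to t_0$ along times with $1_{E_t}\to1_{E_{t_0}}$ in $L^1$. By \eqref{l1}, the form associated with $\partial_t\lambda(t_0)$ also vanishes on these sources. Therefore, on the window of Lemma \ref{needle},
\[
\ell_{\lambda(t)}(\zeta_\delta e,\zeta_\delta e)=o(\delta).
\]
Also $\ell_{\lambda(t)}(\tilde z_\delta,\tilde z_\delta)=o(\delta)$, by \eqref{l3} and \eqref{exp}. The mixed term is computed from \eqref{exp} and \eqref{Y}, and later times contribute $o(\delta^2)$ by \eqref{tail}. We obtain
\begin{equation}\label{goh}
j''[w_\delta,w_\delta]=-2\delta^2\sum_{k,l}c_{kl}\int\psi_k'\psi_l+o(\delta^2)=2\delta^2(c_{21}-c_{12})\int\psi_1'\psi_2+o(\delta^2),
\end{equation}
where $c_{kl}=\langle\cA(t_0)P(h_le),Y_{h_k}\rangle$. The last integral can have either sign, so $c_{12}=c_{21}$.

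\begin{proposition}\label{sym}
For almost every $t\in\cT$, we have $\lambda(t)=0$ a.e. on $E_t$ and $[\lambda(t),\omega(t)]=0$ in $\Omega$.
\end{proposition}
\begin{proof}
We work at time $t_0$. For $Y\in D(A)$ write $AY=-\Delta Y+\nabla\pi_Y$. The function $\pi_Y$ is harmonic, and integration by parts gives
\begin{equation}\label{press}
(\nabla\pi_Y,\nabla f)=\int_\Gamma\partial_\n Y\cdot\nabla f\qquad\text{for }f\in C^\infty(\overline\Omega).
\end{equation}
The form $\mathfrak n(h,h')=\int h'\,\partial_3\pi_{X_h}$ is bounded on $L^2(\Omega)$. Its kernel is regular, by \eqref{local} and harmonicity, and it is invariant under the flow of $r$. We use this kernel to define $\mathfrak n$ on compactly supported distributions.

The fields $X_h$ and $\lambda$ are solenoidal and vanish on $\Gamma$. Their gradients there have the form $a\otimes\n$ with $a\perp\n$, so $\nabla[X_h,\lambda]=0$ on $\Gamma$. Hence $Y_h$ has the same normal derivative as $[r,X_h]$. By \eqref{press} and rotation invariance, $\nabla\pi_{Y_h}=\nabla(r\cdot\nabla\pi_{X_h})$. Also $Y_h$, $\nabla Y_h$ and $\Delta Y_h$ vanish a.e. on $E_{t_0}$. It follows that
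\[
c_{kl}=-\nu\,\mathfrak n(h_k,r\cdot\nabla h_l)+(m,[Y_{h_k},X_{h_l}]).
\]
Put $\mu=\lambda-r$ and $b=[\mu,\omega]\in L^2$. The Jacobi identity and two integrations by parts give
\[
\big(m,[Y_{h_2},X_{h_1}]-[Y_{h_1},X_{h_2}]\big)=\big(m,[[X_{h_2},X_{h_1}],\mu]\big)=(b,X_{h_1}\times X_{h_2}).
\]
Thus $c_{21}=c_{12}$ becomes
\[
(b,X_{h_1}\times X_{h_2})+\nu\big\{\mathfrak n(h_1,r\cdot\nabla h_2)+\mathfrak n(r\cdot\nabla h_2,h_1)\big\}=0 .
\]
The field $b$ is solenoidal and vanishes a.e. on $E_{t_0}$. The form in braces has a regular kernel, because $r\cdot\nabla$ commutes with $L$. By Proposition \ref{inverse}, $b=0$ and this form vanishes for all test functions.

It remains to exclude $r\neq0$. In that case, density gives $\mathfrak n(h,h)=0$ for every $h\in L^2(\Omega)$ with zero mean on the orbits of $r$. Let $e^\top=e-\n_3\n$ on $\Gamma$. Take a smooth $\phi_0\not\equiv0$ on $\Gamma$, with zero orbital means and supported where $e^\top\ne0$. Put $\phi=\phi_0\cos(kx_3)$. Choose $\psi\in C^\infty(\overline\Omega)$ with zero orbital means and
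\[
\psi=\partial_\n\psi=\partial_\n^2\psi=0,\qquad\partial_\n^3\psi=\phi\qquad\text{on }\Gamma .
\]
For $h=L\psi$, \eqref{local} gives $X_h=W\psi$, so $\partial_\n X_h=\phi e^\top$. By \eqref{press}, $\pi=\pi_{X_h}$ satisfies $\partial_\n\pi=-\dv_\Gamma(\phi e^\top)$. Green's formula and \eqref{press} now give
\[
0=-\alpha^{-1}\mathfrak n(h,h)=\int_\Gamma\phi\,\partial_3\pi=\|\nabla\pi\|^2-\int_\Gamma\n_3\,\phi\,\dv_\Gamma(\phi e^\top).
\]
After an integration by parts, the last integral is $O(\|\phi\|_{L^2(\Gamma)}^2)$, which is bounded in $k$. But $\|\nabla\pi\|\ge c\|\dv_\Gamma(\phi e^\top)\|_{H^{-1/2}(\Gamma)}\ge c'k^{1/2}$ for large $k$. This contradiction shows that $r=0$.
\end{proof}

\subsection{The switching surfaces}
By an \emph{orbit} at time $t$ we mean an integral curve of the $C^1$ field $\lambda(\cdot,t)$. A zero of $\lambda_i$ is \emph{degenerate} if $\lambda\ne0$ and $\lambda\cdot\nabla\lambda_i=0$ there.

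\begin{proposition}\label{trans}
For almost every $t\in\cT$ and each $i$, the orbits which contain a degenerate zero of $\lambda_i(\cdot,t)$ fill a null subset of $\Omega$.
\end{proposition}
\begin{proof}
\emph{Step one. A mixed second variation.} Let $t_0$ be as above, so that $r=0$. Apply Lemma \ref{needle} with $g=\psi(s)h(x)$, where $\psi=1$ on $[-\frac12,\frac12]$. Let $w'\in L^2(Q)$ be supported in $|t-t_0|\le\delta/2$. We claim that, uniformly in $w'$,
\begin{equation}\label{mixed}
j''[w_\delta,w_\delta]=o(\delta^2),\qquad j''[w_\delta,w']=-\delta\int(w',Y_h)\,dt+o(\delta)\|w'\|_{L^1(V')} .
\end{equation}
The first statement follows from \eqref{goh}. For the second, normalize $\|w'\|_{L^1(V')}=1$. By \eqref{energy}, $z'$ is bounded in $L^\infty(V')\cap L^2(H)$. So, on the window,
\[
z'(t)=\int_0^tPw'+O(\delta^{1/2})\quad\text{in }D(A)' .
\]
Later times contribute $o(\delta)$ by \eqref{tail}, and so does $\tilde z_\delta$ by \eqref{l3}. By \eqref{Y}, the remaining term is
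\[
\int\psi'\Big(\frac{t-t_0}{\delta}\Big)\Big(\int_0^t(w',Y_h)\Big)\,dt+o(\delta).
\]
Integration by parts proves the claim.

Suppose that $\lambda(x_0,t_0)\neq0$. By Proposition \ref{sym}, a neighbourhood of $x_0$ meets $E_{t_0}$ in a null set. The number $(Y_h)_i(x_0)$ is the integral of $h(y)$ against
\[
G(x_0,y)\cdot\nabla\lambda_i(x_0,t_0)-\lambda(x_0,t_0)\cdot\nabla_xG_i(x_0,y).
\]
This function is analytic in $\Omega\setminus\{x_0\}$, and it is not identically zero by \eqref{sing}. So it is nonzero almost everywhere. Consequently there are $h\in L^\infty(E_{t_0})$ and a ball $B\Subset\Omega$ about $x_0$ with
\begin{equation}\label{ball}
(Y_h)_i\ge1\ \text{ on }B,\qquad|B\cap E_{t_0}|=0 .
\end{equation}

\emph{Step two. Flow boxes.} Let $\Xi_t(s,p)$ be the flow of $\lambda(\cdot,t)$. A \emph{box} consists of a closed flat disc $D$, a number $s_0>0$ and a compact interval $I\subset(0,T)$, such that each $\Xi_t$, $t\in I$, is a $C^1$ embedding of $[-2s_0,2s_0]\times D$ in $\Omega$. The fields $\lambda$ and $\nabla\lambda$ are jointly continuous. Hence there is a countable family of boxes whose parts $|s|<s_0$ give arbitrarily small neighbourhoods of every point of $\{\lambda\ne0\}\subset Q$.

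For a box, let $D_t$ be the set of $p\in D$ such that $\Xi_t(s,p)$ is a degenerate zero of $\lambda_i(\cdot,t)$ for some $|s|\le s_0$. Let $s_*(p,t)$ be the least such $s$. The set $\{(p,t):p\in D_t\}$ is compact, and $s_*$ is lower semicontinuous on it. We may assume that $t_0$ is a Lebesgue point of $t\mapsto|D_t|$ for every box of the family whose interval contains it.

Suppose that the conclusion fails at $t_0$. By a countable covering, there is a box lying in a ball $B$ as in \eqref{ball}, with $t_0$ interior to $I$ and $|D_{t_0}|=2c_0>0$. For all small $\delta$, the set
\[
I_\delta=\{t:|t-t_0|<\delta/2,\ |D_t|\ge c_0\}
\]
has positive measure.

\emph{Step three. A better control.} For small $\varepsilon$ let
\[
U_\varepsilon=\{(\Xi_t(s,p),t):t\in I_\delta,\ p\in D_t,\ |s-s_*(p,t)|<\varepsilon\}.
\]
Its measure is comparable to $\varepsilon|I_\delta|$, and $\lambda_i=o(\varepsilon)$ on it. Fix $\kappa>0$ smaller than the radius of local minimality and smaller than half the minimum of $v_{b,i}-v_{a,i}$ on the box. There are a sign $\varsigma$ and a set $U'_\varepsilon\subset U_\varepsilon$ of at least half the measure such that
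\[
w'=\varsigma\kappa1_{U'_\varepsilon}e_i\qquad\text{satisfies}\qquad v+w'\in\Uad .
\]
Put $\beta=\|w'\|_{L^1(Q)}\simeq\kappa\varepsilon|I_\delta|$. For $\varphi\in V$, integration along orbits gives
\[
|(w'(t),\varphi)|\le C\kappa\varepsilon\int_D\sup_s|\varphi(\Xi_t(s,p))|\,dp\le C\kappa\varepsilon\|\varphi\|_V .
\]
Thus $\|w'\|_{L^2(V')}=O(\varepsilon)$ and $\|w'\|_{L^1(V')}\le C\beta$, with $C$ independent of $\delta$ and $\varepsilon$. Also $j'w'=o(\varepsilon^2)$.

For $\theta>0$ let $w=w'+\varsigma\theta\beta\delta^{-1}w_\delta$. By \eqref{bound}, \eqref{mixed} and \eqref{ball},
\[
\tfrac12j''[w,w]\le\beta^2\big(C-\theta+(\theta+\theta^2)\,o(1)\big),
\]
where $o(1)\to0$ as $\delta\to0$, uniformly in $\varepsilon$. Fix $\theta$ large, and then $\delta$ small, so that the right side is at most $-\beta^2$. Now let $\varepsilon\to0$. The two parts of $w$ are carried by essentially disjoint sets, and the second tends to zero in $L^\infty$. So $v+w$ is admissible and lies within the radius of minimality. Taylor's formula in $L^2(V')$ gives
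\[
j(v+w)-j(v)\le-\beta^2+o(\varepsilon^2)<0,
\]
a contradiction.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{main}]
Let $\varphi$ be the curl of a field in $C_c^\infty(\Omega)^3$. By \eqref{ibp} and Proposition \ref{sym}, the absolutely continuous function
\[
t\mapsto(m,[\varphi,\lambda])=(\omega\times\lambda,\varphi)
\]
vanishes a.e. on $\cT$. So does its derivative. By \eqref{state}, this means that
\[
(v-\omega\times u,[\varphi,\lambda])+\nu(m,\Delta[\varphi,\lambda])+(m,[\varphi,\lambda_t])=0 .
\]
In the viscous term we have $(m,[\Delta\varphi,\lambda])=0$, because $\Delta\varphi$ is again such a curl. Using \eqref{ibp} and a countable dense family of test fields, we obtain, for almost every $t\in\cT$ and all such $\varphi$,
\begin{equation}\label{final}
(v,[\varphi,\lambda])=(f,\varphi),
\end{equation}
where
\[
f=\curl(\omega\times u)\times\lambda-\omega\times(\lambda_t+\nu\Delta\lambda)+2\nu\sum_k\partial_k(\omega\times\partial_k\lambda).
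\]
Since $\omega,\lambda_t\in H^1$ and $u,\lambda\in H^3$, we have $f\in L^2(\Omega)$. Fix a time at which \eqref{final}, \eqref{sign} and Proposition \ref{trans} hold.

The open set $\{\lambda\ne0\}$ is nonempty by Lemma \ref{der}. It is invariant under the flow of $\lambda$, which preserves volume. If all zeros of $\lambda_1$ in this set were degenerate, almost every orbit in it would avoid them. The coordinate $x_1$ would be strictly monotone along those orbits, contrary to Poincar\'e's recurrence theorem. Hence $\{\lambda_1=0\}$ contains a piece $\Sigma$ of $C^1$ surface on which $\lambda\cdot\nabla\lambda_1\ne0$.

Almost every $x\in\Sigma$, with unit normal $n$, has the following two properties.
\begin{enumerate}
\item[(a)] For each $i$, either $\lambda_i(x)\ne0$, or $\nabla\lambda_i(x)$ is a nonzero multiple of $n$.
\item[(b)] $\int_{|y-x|<\rho}|f|^2\,dy=o(\rho)$.
\end{enumerate}
For (a), the tangential gradient of $\lambda_i$ vanishes a.e. on $\Sigma\cap\{\lambda_i=0\}$. The degenerate zeros form a null subset of $\Sigma$, by Proposition \ref{trans} and transversality. Property (b) holds outside a set of zero length \cite[Section 2.4.3]{EG}.

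Fix such a point. By (a), \eqref{sign} and (H3), the functions $v(x+\rho y)$ converge boundedly and almost everywhere, as $\rho\to0$, to
\[
v^-+a\,1_{\{y\cdot n>0\}}
\]
for constant vectors $v^-$ and $a$. Here $a_1\ne0$, and $a_i=0$ whenever $\lambda_i(x)\ne0$. In particular,
\begin{equation}\label{orth}
a\ne0,\qquad a\cdot\lambda(x)=0 .
\end{equation}
Insert $\varphi=\varphi_0((\cdot-x)/\rho)$ in \eqref{final}, divide by $\rho^2$ and let $\rho\to0$. The right side tends to zero by (b), and we get
\[
(\lambda(x)\cdot n)\int_{\{y\cdot n=0\}}a\cdot\varphi_0\,dS=0 .
\]
For $\varphi_0=\curl(\chi c)$, with $\chi\in C_c^\infty(\R^3)$ and $c\in\R^3$, the integral equals $a\cdot(n\times c)\int\partial_n\chi\,dS$. Since $\lambda(x)\cdot n\ne0$, the vector $a$ is parallel to $n$. But then \eqref{orth} gives $\lambda(x)\cdot n=0$. This contradiction shows that the set $E$ cannot exist.
\end{proof}

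\begin{thebibliography}{99}
\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR Izv.} 7 (1973), 345--356.
\bibitem{Cal} A. P. Calder\'on, On an inverse boundary value problem, in \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}, Soc. Brasil. Mat., 1980, 65--73.
\bibitem{CC} E. Casas and K. Chrysafinos, Error estimates for the approximation of the velocity tracking problem with bang-bang controls, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1267--1291.
\bibitem{CSZ} F. W. Chaves-Silva, D. A. Souza and C. Zhang, Observability inequalities on measurable sets for the Stokes system and applications, \emph{SIAM J. Control Optim.} 58 (2020); arXiv:1708.07165.
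\bibitem{CFH} S. Chen, C. Foias, D. D. Holm, E. Olson, E. S. Titi and S. Wynne, Camassa-Holm equations as a closure model for turbulent channel and pipe flow, \emph{Phys. Rev. Lett.} 81 (1998), 5338--5341.
\bibitem{CL} J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier-Stokes system with a distributed control having two vanishing components, \emph{Invent. Math.} 198 (2014), 833--880.
\bibitem{CPS} D. Coutand, J. Peirce and S. Shkoller, Global well-posedness of weak solutions for the Lagrangian averaged Navier-Stokes equations on bounded domains, \emph{Commun. Pure Appl. Anal.} 1 (2002), 35--50.
\bibitem{DJNS} A. Dom\'inguez Corella, N. Jork, \v S. Ne\v casov\'a and J. S. H. Simon, Stability analysis of the Navier-Stokes velocity tracking problem with bang-bang controls, arXiv:2307.07283.
\bibitem{DKSU} D. Dos Santos Ferreira, C. E. Kenig, J. Sj\"ostrand and G. Uhlmann, On the linearized local Calder\'on problem, \emph{Math. Res. Lett.} 16 (2009), 955--970.
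\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{FHT} C. Foias, D. D. Holm and E. S. Titi, The three dimensional viscous Camassa-Holm equations, and their relation to the Navier-Stokes equations and turbulence theory, \emph{J. Dynam. Differential Equations} 14 (2002), 1--35.
\bibitem{Gh} J.-M. Ghidaglia, Some backward uniqueness results, \emph{Nonlinear Anal.} 10 (1986), 777--790.
\bibitem{Gi} Giang Nguyen Hai Ha, Sparse control for VCHE with abstract $J$, arXiv:2604.02724.
\bibitem{Goh} B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, \emph{SIAM J. Control} 4 (1966), 716--731.
\bibitem{Hel} S. Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, 1999.
\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang and Y. Zhuo, Global controllability of the Navier-Stokes equations with a scalar control, arXiv:2612.48905.
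\bibitem{KKM} H. J. Kelley, R. E. Kopp and H. G. Moyer, Singular extremals, in \emph{Topics in Optimization}, Academic Press, 1967, 63--101.
\bibitem{LZ} J.-L. Lions and E. Zuazua, A generic uniqueness result for the Stokes system and its control theoretical consequences, in \emph{Partial Differential Equations and Applications}, Dekker, 1996, 221--235.
\bibitem{MOV} E. Mallea-Zepeda, E. Ortega-Torres and E. J. Villamizar-Roa, An optimal control problem for the Navier-Stokes-$\alpha$ system, arXiv:1905.01415.
\bibitem{MS} J. E. Marsden and S. Shkoller, Global well-posedness for the Lagrangian averaged Navier-Stokes (LANS-$\alpha$) equations on bounded domains, \emph{Philos. Trans. Roy. Soc. London A} 359 (2001), 1449--1468.
\bibitem{MN} I. Mazari-Fouquer and G. Nadin, Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations, arXiv:2205.11847.
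\bibitem{Mor} C. B. Morrey, \emph{Multiple Integrals in the Calculus of Variations}, Springer, 1966.
\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014), 477--499.
\bibitem{VO} E. J. Villamizar-Roa and E. Ortega-Torres, A distributed control problem for a three-dimensional Lagrangian averaged Navier-Stokes-$\alpha$ model, arXiv:1310.5730.
\end{thebibliography}
\end{document}
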